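# WORST-CASE PERFORMANCE OF COST-RATE HEURISTICS FOR BAYESIAN AGE REPLACEMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Glazebrook, Bailey and Whitaker simplified forwards induction by fixing in advance the number of decisions over which each cost rate is minimized. We determine the price of this simplification in their discounted Bayesian replacement model. Performance is the ratio of heuristic to optimal Bayes cost, in the worst case over all lifetime distributions, priors, finite sets of replacement ages and discount rates. Let a failure cost $\kappa\ge2$ times as much as a planned replacement. Every fixed sequence of stage lengths, however long, has ratio at least $\sqrt\kappa/24$, and any constant stage length $r\ge\sqrt\kappa$ attains this order. A first stage of any fixed length followed by myopic decisions has ratio $(2+o(1))\kappa/\ln\kappa$ as $\kappa\to\infty$. Forwards induction itself has ratio at most 26.

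**KEY WORDS:** Age replacement; Bayesian learning; cost rate; forwards induction; worst-case analysis.

## 1. INTRODUCTION

Forwards induction (see Gittins (1989)) controls a process in stages, choosing for each stage the policy and stopping time of smallest cost rate. Glazebrook, Bailey and Whitaker (1991), henceforth GBW, replaced the stopping times by prescribed numbers of decisions $r_1,r_2,\dots$. They paid special attention to the inexpensive choice $(r_1,1,1,\dots)$. For a given problem they proved that the loss vanishes as $r_1\to\infty$ and, in regular Bayesian models, as the prior variance vanishes. In their tabulated age replacement example even the myopic choice $r_1=1$ loses less than 2%.

Bayesian age replacement goes back to Fox (1966). Later parametric treatments include Dayanik and Gürler (2002) and Drent, Kapodistria and Boxma (2020). Moradi et al. (2026) and Ganesaraman and Kulkarni (2026) study the asymptotic performance of learning policies in related maintenance models. Glazebrook and Gittins (1993) bound the suboptimality of forwards induction in Markov decision processes. The closest results to ours remain those of GBW, whose bounds depend on the discounting per decision. We know of no earlier determination of what their heuristics guarantee across all replacement problems with given costs.

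Let $\kappa\ge 2$ be the ratio of failure cost to planned replacement cost. Allowing arbitrary lifetime distributions and priors, we find three different worst-case ratios to the Bayes optimum:

(i) for $(r_1,1,1,\dots)$ the ratio is asymptotic to $2\kappa/\ln\kappa$, whatever $r_1$ may be;

(ii) for the best fixed sequence it is of exact order $\sqrt\kappa$, and stages longer than $\sqrt\kappa$ do not improve this order;

(iii) for forwards induction it is bounded.

The obstacle in (ii) is not a lack of information. A stage values time at a single rate, fixed at its start, and retains that rate after the parameter has been learned. As a result a long lookahead can lose a factor of order $\sqrt\kappa$ on a two-point prior for which the myopic policy is nearly optimal.

Section 2 states the results and reduces upper bounds to a martingale inequality. Section 3 treats constant stage lengths and forwards induction, and Section 4 treats myopic continuation. The matching examples are in Section 5.

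## 2. THE REPLACEMENT MODEL AND ITS COST RATES

An *instance* of the model in Section 5 of GBW has the following elements.

(i) **Lifetimes.** A parameter $\theta$ has prior $G$. Given $\theta$, lifetimes are independent with distribution $F_\theta$ on $(0,\infty)$.

(ii) **Actions and costs.** Each cycle begins with the choice of an age $a$ from $0<a_1<\dots<a_N\le\infty$. If the lifetime is $X$, the cycle lasts $\min(X,a)$. It ends with a failure costing $\kappa\ge2$ if $X\le a$, and with a planned replacement costing 1 otherwise. Its length and cost are observed. A cost at time $t$ is discounted by $\alpha^t$, where $0<\alpha<1$.

(iii) **Policies.** A policy assigns an action to every history. Fix a Bayes optimal policy $\pi^*$ for $G$. Write $v=v(\theta)$ for its expected cost given $\theta$, and $V=E_Gv$ for the optimal Bayes cost.

**Condition 1.** For some $\varepsilon,\delta>0$, every $F_\theta$ gives mass at least $\varepsilon$ to $(\delta,\infty)$.

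This keeps costs finite. None of our bounds involves $\varepsilon$ or $\delta$.

Given $\theta$, let $C_r(\sigma,\theta)$ be the expected discounted cost of the first $r$ cycles of policy $\sigma$. Let $M_r(\sigma,\theta)$ be the expected discount factor at their end.

**Definition 1.** The $r$-stage cost rate at a distribution $H$ for $\theta$ is
$$\Gamma_r(H)=\min_\sigma \frac{E_HC_r(\sigma,\theta)}{E_H\{1-M_r(\sigma,\theta)\}}.$$
For a fixed sequence $\underline r=(r_1,r_2,\dots)$ of positive integers, the heuristic $\hat\pi(\underline r)$ takes the $r_n$ decisions of stage $n$ according to a policy attaining $\Gamma_{r_n}(G_n)$. Here $G_n$ is the posterior at the start of that stage, and $G_1=G$. *Forwards induction* minimizes also over the number of decisions in the stage, which may be any stopping time with values in $\{1,2,\dots,\infty\}$.

The minima are attained, by the usual reduction to a discounted problem with finitely many actions (see GBW, Theorem 1).

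**Definition 2.** $R(\underline r,\kappa)$ is the supremum of the Bayes cost of $\hat\pi(\underline r)$ divided by $V$, over all instances and all ways of breaking ties.

**Theorem 1.**

(a) For every fixed sequence, $R(\underline r,\kappa)\ge\sqrt\kappa/24$.

(b) There is an absolute constant $K$ such that $R((r,r,\dots),\kappa)\le K(\sqrt\kappa+\kappa/r)$. This ratio is at least $n/(1+\ln n)$ for every positive integer $n<(\kappa-1)/r$.

(c) As $\kappa\to\infty$, uniformly in $m\ge1$,
$$R((m,1,1,\dots),\kappa)=(2+o(1))\,\kappa/\ln\kappa .$$

(d) Forwards induction costs at most $26V$ in every instance.

The parts are proved as Theorems 4, 5, 7, 8 and 10.

We use the standard reading of discounting as *termination* at an independent time $\zeta$ with $P(\zeta>t)=\alpha^t$. Expected discounted cost is then the expected undiscounted cost paid before $\zeta$. Put
$$u(a)=1-\alpha^a,\qquad k(a)=E_\theta\{1-\alpha^{\min(X,a)}\},\qquad f(a)=E_\theta(\alpha^X;X\le a).$$
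A cycle begun with action $a$ ends in termination with probability $k(a)$, and in failure with probability $f(a)$. Its expected cost is $c(a)=\kappa f(a)+1-f(a)-k(a)$. We suppress the dependence of $k,f,c$ on $\theta$.

**Lemma 2.** The functions $k$ and $f$ are non-decreasing, and
$$u(a)\{1-f(a)\}\le k(a)\le u(a).\tag{1}$$
For each $\theta$ there is an action $a_\theta$ with
$$\kappa f(a_\theta)\le v\,k(a_\theta),\qquad k(a_\theta)\ge 1/(1+v).\tag{2}$$

**Proof.** Monotonicity and $k\le u$ are clear. Also $1-f-k=\alpha^aP_\theta(X>a)\le\alpha^a(1-f)$, which gives (1).

If $c(a)>vk(a)$ for every action, summing over the cycles begun by $\pi^*$ gives $v>v$, because termination is certain. So $c(a_\theta)\le vk(a_\theta)$ for some $a_\theta$. Since $c\ge\max(\kappa f,1-k)$, (2) follows. ∎

Posteriors always refer to the process without termination. Let $D_n$ be the discount factor at the start of stage $n$, let $\gamma_n$ be the minimal cost rate of that stage, and put $\gamma^*=\sup_n\gamma_n$. Conditioning at the start of each stage shows that the heuristic costs
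$$E\sum_n\gamma_n(D_n-D_{n+1}).\tag{3}$$
The weights $D_n-D_{n+1}$ are non-negative with sum 1.

If termination earns a reward $x$, the net return of $\sigma$ over $r$ decisions is
$$W_x(\sigma,\theta)=x\{1-M_r(\sigma,\theta)\}-C_r(\sigma,\theta).$$
We shall use the inequality of Ville (1939): a non-negative supermartingale with initial mean $z_0$ ever reaches $z$ with probability at most $z_0/z$.

**Lemma 3.** Let every stage have length $r$.

(a) Suppose that $W_x(\sigma,\theta)\ge S\{1-\phi(\theta)\}$ for all $\theta$, for some policy $\sigma$, constant $S>0$ and measurable $\phi\ge0$. Then $P(\gamma^*>x)\le E_G\phi$.

(b) $P(\gamma^*>r)\le2V/r$. If $V\le r/2$ then $\gamma_1\le2V$.

(c) For $r\le z\le\infty$,
$$E\sum_n\min(\gamma_n,z)(D_n-D_{n+1})\le4V+\int_r^zP(\gamma^*>x)\,dx.$$

**Proof.** (a) The policy $\sigma$ can be started afresh at any stage. Hence $\gamma_n>x$ implies $E_{G_n}W_x(\sigma,\theta)<0$, and so $E_{G_n}\phi>1$. Apply Ville's inequality to the martingale $E_{G_n}\phi$.

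(b) Completing $r$ cycles costs at least $r$, so $rM_r\le C_r$ for every policy. Since $C_r(\pi^*,\theta)\le v$, we have $W_r(\pi^*,\theta)\ge r-2v$, and (a) applies. If $V\le r/2$, the same inequalities give $\gamma_1\le V/(1-V/r)\le2V$.

(c) We have $\min(\gamma_n,z)\le\min(\gamma_n,r)+\{\min(\gamma^*,z)-r\}^+$, so it is enough to treat $z=r$. If $V>r/2$ the sum is at most $r<2V$. Otherwise the first stage costs at most $\gamma_1\le 2V$. The later terms total at most $rED_2$, and this is at most the cost of the first stage. ∎

Identity (3) and Lemma 3(a) hold also for forwards induction, with $\sigma$ equipped with a stopping time.

## 3. GENERAL PERFORMANCE BOUNDS

To apply Lemma 3 we need a single policy which earns well when $v$ is much smaller than $x$, and loses little until $v$ is comparable with $x$. We build one from one-sided sequential tests in the manner of Wald (1947). It serves only as a comparison in the proof.

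**Theorem 4.** With $b=500(\sqrt\kappa+\kappa/r)$, we have $R((r,r,\dots),\kappa)\le4+52b$.

**Proof.** We use the inequality $1-(1-k)^n\ge\frac12\min(1,nk)$.

Suppose first that $b>\kappa$. Let $x\ge4r\kappa$ and let $\sigma$ always choose $a_N$. If $v\le x/(4\kappa)$, then (2) gives $xk(a_N)\ge2\kappa$, and so
$$W_x\ge\tfrac x2\left[1-\{1-k(a_N)\}^r\right]\ge r\kappa/2.$$
In every case $W_x\ge-r\kappa$. Lemma 3(a) therefore applies with $\phi=3\cdot1\{v>x/(4\kappa)\}$. By Lemma 3(b) and (c) the heuristic costs at most $(4+8\kappa+12\kappa)V$, which suffices.

From now on let $b\le\kappa$, so that $r\ge500$ and $\sqrt\kappa\ge500$. With $n_0=\lceil r/\sqrt\kappa\rceil$,
$$n_0\le r/2,\qquad \kappa\le n_0\kappa\le rb/500,\qquad\kappa\le(b/500)^2.\tag{4}$$
Fix $x\ge rb$. We claim that $P(\gamma^*>2x)\le E_G\phi_x$, where
$$\phi_x=1\{2bv>x\}\left[10+\log_2\frac{2bv}x+\frac{16\kappa}b\min\left(1,\frac{500v^2}{x^2}\right)\right].\tag{5}$$
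If $xu(a_N)<b$, then (1) and (2) give $v>x/b-1\ge x/(2b)$ for every $\theta$, and the claim is trivial. Assume that $xu(a_N)\ge b$.

*The policy.* Put $z_0=b$ and $z_j=2^{j-1}b$ for $j\ge1$. Let $J\ge1$ be the last index with $z_J\le\min\{\kappa,xu(a_N)\}$. Policy $\sigma$ uses $a_N$ for $n_0$ cycles, then runs trials $0,1,\dots,J$ in order, and finally returns to $a_N$. It is cut off after $r$ decisions in all.

Trial 1 repeats $a_1$. Every other trial $j$ repeats the least action with $xu(a)\ge z_j$. Trial $j$ is abandoned as soon as its numbers $\nu$ of cycles begun and $\chi$ of failures satisfy
$$\chi>2+z_j\nu/(4\kappa).$$

*Abandonment probabilities.* Fix $\theta$ and put
$$t=\max\{v/x,1/(2b)\},\qquad\tau=2bt\ge1,\qquad w=xk(a_\theta).$$
Since $tx\ge\max(1,v)$, (2) gives $\kappa f(a_\theta)\le tw$ and $w\ge1/(2t)$. If $j=1$ or $z_j\le w$, the action of trial $j$ is at most $a_\theta$. In that case
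$$P_\theta(\text{trial }j\text{ is abandoned}\mid\text{it is begun})\le(4etw/z_j)^2.\tag{6}$$
To see this, put $d=z_j/(4\kappa)$ and $\eta=4tw/z_j$, so that the failure probability per cycle is at most $\eta d$. We may assume $\eta\le1/e$. With $s=\ln(1/\eta)\ge1$ we have $1+\eta d(e^s-1)\le e^{sd}$. Hence $\exp\{s(\chi-d\nu)\}$ is a supermartingale, and Ville's inequality bounds the probability by $\eta^2$.

Let $i$ be the largest $j\in\{1,\dots,J\}$ for which $j=1$ or $z_j\le w$. Among trials $1,\dots,i$, those with $z_j\ge16tw$ are abandoned with conditional probability less than $1/2$. Given survival of the first $n_0$ cycles, the expected number of trials begun among $0,\dots,i$ is therefore at most
$$4+\log_2^+(16tw/b)\le4+\log_2\tau+8w/b^2.\tag{7}$$

*Returns from the trials.* Condition on that survival, and count for the moment only $x$ of the reward $2x$. Each trial ends with $\chi\le3+z_j\nu/(4\kappa)$. By (1) and $4\le z_j\le\kappa$, a trial $j\ne1$, once begun, has expected net return at least
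$$(z_j-1)E\nu-(z_j+\kappa)E\chi\ge z_jE\nu/4-6\kappa.$$
Trial 1 returns at least $-rb/2-6\kappa$.

Consider what follows trial $i$. If $w\ge\kappa$, then $i=J$ and $xk(a_N)\ge\kappa$, so the later cycles have non-negative expected return. If $w<\kappa$, the maximality of $i$ gives $w<2z_i$. By (6) the later cycles then lose at most $r\kappa\min(1,500t^2)$ in expectation.

Let $\beta$ be the probability that trial 0 is abandoned, which is necessary for trial 1 to begin. If it is not abandoned, either it lasts at least $r/2$ cycles, or termination earns the uncounted reward $x\ge rb$. By (4) and (7), the conditional net return with reward $2x$ is thus at least
$$(1-\beta)rb/8-\beta rb/2-w/2-Q,$$
where
$$Q=24\kappa+6\kappa\log_2\tau+r\kappa\min(1,500t^2).$$

*The opening cycles.* These cost at most $n_0\kappa$ and produce termination with probability $p=1-\{1-k(a_N)\}^{n_0}$. Here $xp\ge w$ and $2xp\ge\min(x,n_0w)$. Using also $x\ge rb$, we obtain
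$$W_{2x}(\sigma,\theta)\ge rb/8+\tfrac58(2xp-\beta rb)-n_0\kappa-Q.\tag{8}$$

If $\tau=1$ then $w\ge b$, so (6) applies to trial 0 and gives $\beta\le\min(1,6w/b^2)$. Hence $\beta rb\le\min(x,n_0w)\le2xp$. Also $n_0\kappa+Q\le26rb/500$ by (4). Thus $W_{2x}\ge rb/16$.

If $\tau>1$, we use only $p\ge0$ and $\beta\le1$ in (8). With (4) this gives $W_{2x}\ge(rb/16)(1-\phi_x)$. The claim now follows from Lemma 3(a).

Finally,
$$\int_0^\infty\phi_x\,dx\le2bv\left(10+\frac1{\ln2}\right)+\frac{16\kappa}{b}\,2\sqrt{500}\,v\le24bv.$$
In Lemma 3(c), the range $[r,2rb]$ contributes at most $4bV$ by Lemma 3(b). The remaining range contributes at most $48bV$ by the claim. ∎

When a stage can be stopped on bad news, the dependence on $\kappa$ disappears.

**Theorem 5.** Forwards induction costs at most $26V$.

**Proof.** For $x\ge\kappa$, let $\sigma$ follow $\pi^*$ until the undiscounted costs total at least $x$. Given $\theta$, its expected cost is at most $\min(v,2x)$, and it stops before termination with probability at most $v/x$. Hence
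$$W_x\ge\max(x-2v,-2x)\ge\tfrac x2\left[1-5\cdot1\{v>x/4\}\right].$$
Lemma 3(a) gives $E(\gamma^*-\kappa)^+\le20V$. It remains to bound (3) by $6V$ when $\gamma_n$ is replaced by $\min(\gamma_n,\kappa)$.

Work without termination. Until the first failure there is only one possible history. Call a stage *early* if no failure precedes it and the history preceding it has probability at least $1/2$. At an early stage $G_n\le2G$, so following $\pi^*$ for ever shows that $\gamma_n\le E_{G_n}v\le2V$. The early stages therefore cost at most $2V$ in all. Let $T\le\infty$ be the time at which they end, and let $A$ be the event that they contain a failure. Then $\kappa E(\alpha^T;A)\le2V$.

Off $A$, the time $T$ equals a constant $t_*$. If $t_*<\infty$, then $P(A)>1/2$, and on $A$ an early stage contains a failure by time $t_*$. Hence $\kappa E(\alpha^T;A^c)\le\kappa\alpha^{t_*}P(A)\le2V$. The stages after $T$ thus contribute at most $\kappa E\alpha^T\le4V$. ∎

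## 4. HEURISTICS WITH A MYOPIC CONTINUATION

In this section $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$ and are uniform over instances. A bar denotes an average over the current distribution of $\theta$.

**Lemma 6.** If $E_Hv\le y$ for an integer $y$ with $1\le y\le\kappa/4$, then $\Gamma_1(H)\le48y^2$.

**Proof.** Run $\pi^*$ with $\theta\sim H$, and let $a_1',a_2',\dots$ be its actions in the absence of failures. It completes $4y$ cycles with probability at most $1/4$. It meets a failure before termination with probability at most $y/\kappa\le1/4$. Hence $\sum_{i\le4y}u(a_i')\ge1/2$, and there is a first $n\le4y$ with $u(a_n')\ge1/(8y)$.

For each $\theta$, failure-free termination before cycle $n$ has probability at most $\sum_{i<n}u(a_i')\le1/2$. Otherwise either a failure has occurred or action $a_n'$ is taken. So a failure has probability at least $f(a_n')/2$, and $\bar f(a_n')\le2y/\kappa\le1/2$. By (1) this action has cost rate at most $(1+2y)\,16y\le48y^2$. ∎

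**Theorem 7.** Uniformly in $m$, $R((m,1,1,\dots),\kappa)\le(2+o(1))\kappa/\ln\kappa$.

**Proof.** First let $m=1$. Consider a stage with posterior $G_n$, rate $\gamma$ and action $\hat a$. Then $\gamma\bar k(a)\le\bar c(a)$ for every action, with equality at $\hat a$.

For $y>0$ with $b=\gamma/(1+y)\ge1$, let $a(y)$ be the least action with $u(a)\ge1/(1+y)$. By (1), at this action $b(1-\bar f)\le\kappa\bar f+1-\bar f$. If $v\le y$, then (2) gives $a_\theta\ge a(y)$ and $\kappa f(a(y))\le yk(a_N)$. Moreover $\gamma\bar k(a_N)\le\kappa$. It follows that
$$\bar f(a(y))\ge\frac{b-1}{\kappa+b},\qquad E_{G_n}\{f(a(y));v\le y\}\le\frac1b,\tag{9}$$
and so
$$G_n(v>y)\ge\frac{b-1}{\kappa+b}-\frac1b.\tag{10}$$
If $a(y)$ does not exist, then $v>y$ for every $\theta$ and (10) still holds. We divide the terms of (3) into three classes.

**Case 1: $\gamma\le\kappa^{4/3}$.** Lemma 6 and Ville's inequality give $P(\gamma^*>48y^2)\le V/y$ for integers $1\le y\le\kappa/4$. Together with Lemma 3(b), this yields $P(\gamma^*>x)=O(V/\sqrt x)$ for $1\le x\le\kappa^{4/3}$. By Lemma 3(c) these stages cost $O(\kappa^{2/3})V$.

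**Case 2: $\gamma>\kappa^{4/3}$ and $\gamma u(\hat a)\le4\sqrt\kappa$.** Here $\kappa\bar f(\hat a)\le\bar c(\hat a)\le\gamma u(\hat a)\le4\sqrt\kappa$. By (1),
$$E_{G_n}\{k(\hat a)v\}\ge u(\hat a)\int_0^\infty\{G_n(v>y)-4/\sqrt\kappa\}^+\,dy.$$
Keep only those $y$ for which $\sqrt\kappa\ln\kappa\le b\le\kappa/\ln\kappa$. There, by (10), the integrand is at least $(1-o(1))b/\kappa$. Since $|dy|=\gamma\,db/b^2$,
$$E_{G_n}\{k(\hat a)v\}\ge(1-o(1))\frac{\ln\kappa}{2\kappa}\,\gamma u(\hat a)\ge(1-o(1))\frac{\ln\kappa}{2\kappa}\,\bar c(\hat a).$$
Summing over all stages,
$$E\sum_nD_nE_{G_n}\{k(\hat a)v\}=E\sum_n(D_n-D_{n+1})v=V.$$
The stages of this class therefore cost at most $(2+o(1))V\kappa/\ln\kappa$.

**Case 3: $\gamma>\kappa^{4/3}$ and $\gamma u(\hat a)>4\sqrt\kappa$.** Give the stage the level $j$ for which $b=2^{-j}\gamma\in(2\sqrt\kappa,4\sqrt\kappa]$. Then $2^j>\kappa^{5/6}/4$. Put $y=2^j-1$ and $Z_{n,j}=G_n(v>y)$. For each $j$ this is a martingale in $n$, and
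$$\sum_{j\ge1}2^jZ_{1,j}\le4V.\tag{11}$$
By Ville's inequality, the stages with $Z_{n,j}\ge1/4$ contribute at most
$$\sum_j4\sqrt\kappa\,2^j\cdot4Z_{1,j}\le64\sqrt\kappa\,V.$$

The remaining stages are informative, and so are few. Suppose that $Z_{n,j}<1/4$. As $u(\hat a)>2^{-j}$, the action $a(y)$ exists and is at most $\hat a$. Thus $\xi=\alpha^X1\{X\le a(y)\}$ is observed in this cycle. Write $E_n$ for expectation given the past. For large $\kappa$, (9) gives $E_n\xi\ge\kappa^{-1/2}\ge2/b$, and
$$E_n(\xi Z_{n+1,j})=E_n(\xi;v>y)\ge\tfrac12E_n\xi.$$
So $E_n\{\xi(Z_{n+1,j}-Z_{n,j})\}\ge\frac14E_n\xi$. Since $\xi^2\le\xi$, the Cauchy–Schwarz inequality yields
$$E_n(Z_{n+1,j}-Z_{n,j})^2\ge1/(16\sqrt\kappa).$$
The expected squared increments of a martingale in $[0,1]$ sum to at most its initial value. The expected number of such stages at level $j$ is therefore at most $16\sqrt\kappa\,Z_{1,j}$. Each costs at most $\kappa$. By (11) and $2^j>\kappa^{5/6}/4$, together they cost at most $256\kappa^{2/3}V$.

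This proves the theorem for $m=1$. For general $m$, apply that result at the posterior $G_2$, whose optimal cost is at most $E_{G_2}v$. The stages after the first cost at most $(2+o(1))V\kappa/\ln\kappa$. We finish by showing that the first stage costs $O(\kappa^{3/4})V$.

For $m\ge\kappa^{1/4}$ this follows from Theorem 4 with $r=m$. For smaller $m$, repeating the myopic action shows that $\Gamma_m(G)\le m\Gamma_1(G)$. The stage therefore costs at most $m\min\{\kappa,\Gamma_1(G)\}$. This minimum is $O(\sqrt\kappa)V$: use Lemma 3(b) if $V\le1/2$, Lemma 6 with $y=\lceil V\rceil$ if $1/2<V\le\sqrt\kappa$, and the bound $\kappa$ otherwise. ∎

## 5. EXAMPLES WHICH LIMIT FURTHER IMPROVEMENT

In the first example a rare parameter value raises the cost rate just enough to make running to failure attractive throughout the first stage.

**Theorem 8.** Let $\kappa>4$. For every fixed sequence $\underline r$ and every $\alpha$, there is an instance with two actions and a two-point prior in which $\hat\pi(\underline r)$ costs at least $V\sqrt\kappa/24$.

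For $\kappa\le4$, Theorem 1(a) is trivial.

**Proof.** Write $r=r_1$ and put
$$p=\frac2{\sqrt\kappa},\qquad q_1=\frac1{r+1},\qquad q_2=\frac1{2r+1},\qquad u=\frac{pq_1}6\le\frac1{12}.$$
Define $a$ and $\Lambda>2a$ by $\alpha^a=1-u$ and $\alpha^\Lambda=1/3$. The actions are $a$ and $\infty$.

With probability $1-p$, $\theta=1$ and lifetimes take the values $2a$ and $\Lambda$. With probability $p$, $\theta=2$ and they take the values $a/2$ and $\Lambda$. Choose the lifetime probabilities so that $k(\infty)=q_\theta$. This is possible because $2u<q_\theta<2/3$.

Under $\theta=1$ and $\theta=2$, always running to failure has cost rates $g=\kappa r$ and $2g$ respectively. Its termination probabilities $K_\theta=1-(1-q_\theta)^r$ satisfy $K_1\ge1/2$ and, by concavity, $K_2\ge K_1/2$. Its $r$-stage cost rate under the prior is
$$x=g(1+\omega),\qquad\omega=\frac{pK_2}{(1-p)K_1+pK_2}\ge\frac p{2-p}.$$
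Thus $\kappa\le x\le2g$ and $x-g\ge px/2$.

We show that, with reward $x$, running to failure is strictly best at each of the $r$ decisions even if $\theta$ is known. Let $w_j$ be its net return over $j$ decisions, and let $0\le j<r$.

If $\theta=1$, then $w_j=(x-g)\{1-(1-q_1)^j\}\ge0$. Choosing $a$ before these $j$ decisions returns at most $w_j+ux$, whereas
$$w_{j+1}-w_j=(x-g)q_1(1-q_1)^j\ge\frac{pq_1x}{2e}>ux.$$

If $\theta=2$, then $w_j\le0$. The two actions have the same effect when $X=a/2$. When $X=\Lambda$, the actions $\infty$ and $a$ return
$$x-\tfrac13(x+\kappa-w_j)\qquad\text{and}\qquad x-(1-u)(x+1-w_j)$$
respectively. The first is larger, since $\kappa\le x$ and $1-u>2/3$.

By backwards induction, any policy which uses $a$ with positive probability has $E_GW_x<0$, and hence cost rate above $x$. So the first stage runs to failure throughout, at cost
$$(1-p)K_1g+2pK_2g\ge\kappa r/2.$$

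Compare the policy which uses $a$ until the first failure and $\infty$ thereafter. Its planned replacements cost at most $1/u$. It meets failures only when $\theta=2$, and then they cost at most $\kappa+2g$. Hence
$$V\le12r/p+3p\kappa r=12r\sqrt\kappa.\qquad∎$$

**Comment.** Fix $\kappa$ and let $r\to\infty$ in this example. The one-stage rate of $a$ is at least $(6-o(1))\kappa r$, while that of $\infty$ is at most $2\kappa r$. So the myopic policy first runs to failure. With probability $1-O(1/r)$ this reveals $\theta$, after which the policy is optimal. On the remaining event any continuation costs $O(r)$. The myopic cost is therefore $V+O(1)$, while $V\ge r$ by (2). Looking ahead $r$ decisions thus turns a ratio tending to 1 into one of at least $\sqrt\kappa/24$.

The other examples rest on incomplete learning, a phenomenon familiar from Rothschild (1974).

**Definition 3.** An *$r$-trap* consists of a finite prior, lifetime distributions with disjoint finite supports in $(1,\infty)$, and actions with $a_1=1$ and $a_N=\infty$. Call an $r$-stage policy *cautious* if it uses $a_1$ as long as no failure occurs. We require that:

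(a) each action other than $a_1$ has positive probability of failure under the prior;

(b) each $r$-stage policy which is not cautious has expected undiscounted cost greater than its expected duration.

The *value* of the trap is
$$g=E_G\min_a\frac{1+(\kappa-1)P_\theta(X\le a)}{E_\theta\min(X,a)}.$$

**Lemma 9.** If an $r$-trap of value $g$ exists, then $R((r,r,\dots),\kappa)\ge1/g$. If also $\kappa>3$, then $R((m,r,r,\dots),\kappa)\ge1/g$ for every $m\ge2$.

**Proof.** Let $\lambda=-\ln\alpha\to0$. There are finitely many $r$-stage policies. For each, $\lambda$ times the cost rate tends to expected undiscounted cost divided by expected duration. This limit is 1 for cautious policies and exceeds 1 for the others.

For small $\lambda$ the heuristic is therefore cautious, learns nothing, and uses $a_1$ for ever. It costs $\alpha/(1-\alpha)\sim1/\lambda$. On the other hand one run to failure reveals $\theta$, so $\lambda V\le g+o(1)$. This proves the first assertion.

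For the second, add a parameter value of prior probability $\eta$, scaling the other probabilities by $1-\eta$. Under it the lifetime is $\eta^{-3}$ with probability $\eta$, and $1/2$ otherwise. For small $\eta$ the $m$-stage policies form a fixed finite set of decision trees.

As $\eta\to0$, the expected undiscounted cost of a tree tends to its cost $c$ in the original trap. Its expected duration, multiplied by $\eta$, tends to the number $s$ of times it chooses $\infty$ when every lifetime is $1/2$. Choosing $a_1$ until a failure and $\infty$ thereafter gives $c/s=m/(m-1)$. A tree which starts with $\infty$ has
$$c/s\ge(m+\kappa-1)/m>m/(m-1).$$
Every other tree which is not cautious has $c>m$ and $s\le m-1$. Hence, for small $\eta$, only cautious trees minimize the ratio of cost to duration.

After $m\ge2$ or more failure-free cycles at $a_1$, the posterior is a mixture of the original prior and the new value, the latter with weight at most $2\eta^3$. That weight changes every $r$-stage expected cost and duration by $O(\eta)$. So for small $\eta$ only cautious policies minimize the ratio in later stages, by a margin uniform in the weight.

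Fix such an $\eta$ and let $\lambda\to0$. The convergence of the scaled cost rates is also uniform in the weight. Under every original parameter value the heuristic then uses $a_1$ for ever, so it costs at least $(1-\eta)\alpha/(1-\alpha)$. One run to failure still reveals $\theta$, so $\lambda V\le g+2\kappa\eta+o(1)$. Now let $\eta\to0$. ∎

**Theorem 10.**

(a) $R((r,r,\dots),\kappa)\ge n/(1+\ln n)$ for every positive integer $n<(\kappa-1)/r$.

(b) As $\kappa\to\infty$, uniformly in $m$, $R((m,1,1,\dots),\kappa)\ge2\kappa/\{\ln\kappa+O(1)\}$.

**Proof.** In both parts the actions are $1,2,\dots,n,\infty$. Requirement (a) of Definition 3 will hold because the lifetime $3/2$ has positive probability.

(a) Let $\theta$ be uniform on $\{1,\dots,n\}$, and let every lifetime equal $\theta+\frac12$. We may identify the action $\infty$ with $n+1$. Suppose that the largest action taken by a policy in the absence of failures is $a\ge2$.

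If $\theta<a$ a failure occurs, and every cycle is shorter than $a$. If $\theta\ge a$ no failure occurs, and every cycle lasts at most $a$. So the duration is at most $ra$, while the expected cost is at least
$$r+(\kappa-1)(a-1)/n>ra.$$
This is an $r$-trap. Taking $a=\theta$ shows that $g\le n^{-1}\sum_{j\le n}1/j\le(1+\ln n)/n$. Apply Lemma 9.

(b) We pool the shortest lifetimes into one distribution with a large mean. For large $\kappa$ put
$$n=\lfloor\kappa/4\rfloor,\qquad h=\lceil\sqrt\kappa\rceil,\qquad\mu=1/(\kappa-1).$$
For $h\le j\le n$, the value $\theta=j$ gives the constant lifetime $j+\frac12$. It has probability $\mu$ if $j<n$, and $1-n\mu$ if $j=n$. One further value has probability $h\mu$ and gives the uniform distribution on the $h$ points
$$\tfrac32,\ \tfrac52,\ \dots,\ h-\tfrac12,\ \frac\kappa{2\mu}.$$

An action $2\le a\le n$ has failure probability $(a-1)\mu$. Its expected cost is $a$, and its expected duration is less than $a$. The action $\infty$ costs $\kappa$ and has expected duration at most $\kappa/2+n+\frac12<\kappa$. So this is a 1-trap.

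Choose $a=j$ when $\theta=j$, and $a=\infty$ under the pooled distribution. This gives
$$g\le\mu\sum_{j=h}^{n-1}\frac1j+\frac1n+2h^2\mu^2=\frac{\ln\kappa+O(1)}{2\kappa}.$$
Lemma 9 completes the proof, and with it that of Theorem 1. ∎

**Comments.**

1. The lower bounds hold however ties are broken. They also hold, as suprema, under the assumption of GBW that all $F_\theta$ have the same support. Replace $F_\theta$ by $(1-\epsilon)F_\theta+\epsilon E_GF_\theta$. Each example has finitely many decision trees per stage, with cost rates continuous in $\epsilon$. The strict preferences therefore persist, for small $\epsilon$, in the first stage of Theorem 8 and in any given number of failure-free stages in Lemma 9. The costs of the comparison policies are also continuous in $\epsilon$.

2. There is no conflict with the convergence theorem of GBW, in which the instance is fixed before $r_1$ grows. Theorem 8 shows that for large $\kappa$ this convergence is not uniform over instances. We have not optimized the absolute constants, and that theorem says nothing at their value $\kappa=10$.

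3. Two questions remain. For constant stage lengths $1<r<\sqrt\kappa$, the bounds in Theorem 1(b) differ by a factor $O(\ln\kappa)$. Also, the examples of Theorems 8 and 10(b) use distributions without increasing failure rate, and we do not determine the ratios under that restriction. The trap of Theorem 10(a), with Lemma 9, does show that deterministic lifetimes already force a ratio of at least $(1-o(1))\kappa/\ln\kappa$ on every sequence $(m,1,1,\dots)$.
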